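# Chains of Cycles: The Horizon Cost of Off-Policy Evaluation with Markov State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstraction is meant to make off-policy evaluation feasible at long horizons. Chaudhari et al. (2024) consider abstractions whose abstract states are Markov of order $c$ under the behavior and evaluation policies, and state that importance weights may then be clipped to the last $c$ ratios. We determine what any estimator can gain from this condition, for known policies with action ratios at most $L$, bounded rewards, and unrestricted state spaces.

As written, the condition does not suffice. The clipped estimator can be inconsistent, and the worst case requires exponentially many episodes in the horizon $T$. If the abstract transitions and mean rewards are also time-homogeneous, the cost becomes polynomial, and we find its exact degree. Fix $L$, $c$ and the number $K$ of abstract states. For large $T$ and small $\varepsilon$, error $\varepsilon T$ takes $\Theta(T^{D}/\varepsilon^2)$ episodes, where $D$ is the length of the longest chain of disjoint cycles in the de Bruijn graph. This exponent equals $K$ when $c=1$, equals the number of $K$-ary necklaces of length $c$ when $K\ge4$, and is $\Theta(K^c/c)$ for all $K\ge2$. The upper bound needs no state coverage. The lower bound holds even when the ratio of state distributions is at most 3.

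## 1 Introduction

*Off-policy evaluation* (OPE) estimates the expected return of a policy $\pi_e$ from episodes generated by another policy $\pi_b$. Importance sampling needs no model of the environment, but its variance can grow exponentially with the horizon $T$.

The STAR framework of Chaudhari et al. [1] maps states to $K$ abstract states and fits a tabular *abstract reward process* (ARP) to importance-weighted data. With full weights, the result is consistent for every abstraction. Variance is controlled by keeping only the $c$ most recent ratios. The justification, Theorem 4.3 of [1], assumes that the abstract states are Markov of order $c$ under $\pi_b$ and under $\pi_e$.

This assumption is attractive because it concerns only two policies. It does not ask aggregated states to behave alike, as bisimulation does. We therefore ask: *how many episodes does the best estimator need when it is given such an abstraction?*

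**Idea Summary:** The assumption says nothing about an episode that follows $\pi_b$ for a while and then switches to $\pi_e$. A clipped weight simulates exactly such an episode. In the worst case, a logged episode is informative only until it first departs from $\pi_e$, which takes a geometric number of steps.

If the abstract transition law can change with time, these short prefixes say nothing about later steps. If it is time-homogeneous, as an ARP is, they can be extrapolated. The price depends on how many places there are where the process can linger.

Suppose the process passes through $D$ cycles in sequence and leaves each with probability of order $1/T$ per lap. Over $T$ steps it is likely to leave them all. A short prefix shows it leaving the last one with probability of order $T^{-D}$. We prove that this is the only obstruction, up to constants.

**Contributions:** We assume known policies with $\pi_e\le L\pi_b$ and rewards in $[0,1]$. The size of the underlying state space is unrestricted.

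1. We give a counterexample to Theorem 4.3 of [1], and show that no estimator avoids exponential dependence on $T$ under its hypothesis (Section 3).
2. For time-homogeneous abstractions, fixed $K,c,L$ and large $T$, we prove that the minimax mean squared error is $\Theta(T^2\min\{1,T^D/n\})$ at every sample size $n$ (Theorem 4.1). This is the main result. The rate is attained by an ARP fitted with geometrically damped, unclipped weights.
3. We evaluate $D$ in closed form when $c=1$ or $K\ge4$, and within a constant factor when $K\in\{2,3\}$ (Section 5). For example, four abstract states and $c=3$ require $\Theta(T^{24})$ episodes at a fixed small relative accuracy.

## 2 Background and Notation

A Markov decision process (MDP) has a state space $\mathcal S$ and an additional absorbing terminal state $s_\infty$ with reward zero. Episodes start in $\mathcal S$, have rewards $R_t\in[0,1]$, and are cut off after $T$ steps. The data are $n$ independent episodes $(S_0,A_0,R_0,\dots,S_T)$ generated by $\pi_b$. The target is
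$$J=\mathbb E\Big[\sum_{t<T}R_t;\pi_e\Big].$$

**Assumption 2.1.** The policies are known, and $\pi_e(s,a)\le L\,\pi_b(s,a)$ for all $s,a$ and a known $L>1$.

The support assumption of [1] implies such a bound. We write $\alpha=1/L$ and $\rho_{i:t}=\prod_{j=i}^t\pi_e(S_j,A_j)/\pi_b(S_j,A_j)$. An instance has *state ratio at most $C$* if $\Pr(S_t=s;\pi_e)\le C\Pr(S_t=s;\pi_b)$ for all $t\le T$ and $s\in\mathcal S$.

**Notation:** An abstraction is a map $\phi:\mathcal S\to\mathcal Z$ with $|\mathcal Z|=K$, extended by $\phi(s_\infty)=z_\infty$. Let $Z_t=\phi(S_t)$. The *context* $X_t$ is the word $Z_{(t-c+1)^+}\cdots Z_t$ before termination, and is $z_\infty$ afterwards. There are $m=K+K^2+\dots+K^c$ nonterminal contexts.

**Definition 2.2.** The abstraction is *$c$-th order Markov* [1] if, for $\pi\in\{\pi_b,\pi_e\}$ and each $t<T$, the law of $Z_{t+1}$ given $Z_0,\dots,Z_t$ depends only on $t$ and $X_t$. It is *homogeneous of order $c$* if, for each of these policies, there are $P^\pi$ and $r^\pi$ such that for all $t<T$,
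$$\Pr(X_{t+1}=y\mid Z_0,\dots,Z_t;\pi)=P^\pi(X_t,y),\qquad \mathbb E[R_t\mid Z_0,\dots,Z_t;\pi]=r^\pi(X_t).$$

For $c=1$, homogeneity says that a single Markov reward process on $\mathcal Z$ describes the abstract trajectory until the cutoff. The cutoff itself is not counted as a transition to $z_\infty$.

Let $\mathcal R_n=\inf_{\hat J}\sup\mathbb E(\hat J-J)^2$. The supremum is over all instances that satisfy Assumption 2.1 and have a $K$-state abstraction that is homogeneous of order $c$. The estimator is given the state and action spaces, $\phi$, both policies, $K,c,L,T$, and the complete episodes.

### 2.1 Chains of Cycles

The *context graph* has the $m$ nonterminal contexts as vertices. For each context $x$ and each $z\in\mathcal Z$, it has an edge from $x$ to the word $xz$, shortened to its last $c$ letters if necessary. On words of length $c$, this is the de Bruijn graph. Shorter words lie on no cycle. Self-loops count as cycles.

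**Definition 2.3.** A *chain of $k$ cycles* consists of vertex-disjoint directed cycles $C_1,\dots,C_k$, a path from a one-letter context $x_0$ to $C_1$ (possibly of length zero), and a path from $C_j$ to $C_{j+1}$ for each $j<k$. Apart from their ends on the cycles, the paths are disjoint from the cycles and from each other. Let $D=D(K,c)$ be the largest possible $k$.

Let $x_j$ be the vertex at which the chain leaves $C_j$, and let $x_k$ be any vertex of $C_k$. The chain has *span* $\ell$ if:

- each cycle has at most $\ell$ edges;
- the route from $x_0$ to $x_1$ has fewer than $\ell$ edges;
- the route from $x_j$ to $x_{j+1}$ has at most $\ell$ edges for $1\le j<k$.

Every chain has span $m$.

## 3 Markovness Alone Does Not Justify Clipping

With clipping level $w$, STAR estimates abstract transitions and rewards by averages weighted with $\rho_{(t-w+1)^+:t}$. Theorem 4.3 of [1] states that the return of this ARP converges to $J$ whenever $\phi$ is $w$-th order Markov.

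**Proposition 3.1.** For all $T\ge3$ and $L>1$, there is a finite MDP satisfying Assumption 2.1, with $J=1$ and an abstraction that is homogeneous of order one, on which STAR with any clipping level $1\le w\le T-2$ converges almost surely to $L^{-(T-1-w)}$.

*Proof.* See Appendix B.1.

A first-order Markov abstraction is Markov of every higher order, so this contradicts the stated theorem. The proof in [1] factors the discarded ratios out of an expectation involving $Z_{t+1}$. Markovness of the abstract states does not make those ratios conditionally independent of $Z_{t+1}$. The consistency of STAR with unclipped weights is unaffected.

**No Other Estimator Does Better:** Without homogeneity, the hypothesis leaves the exponential cost in place.

**Theorem 3.2.** Let $L>1$ and $1\le s<T$. For every $n$ and every estimator, there is a finite MDP satisfying Assumption 2.1, with state ratio at most 3 and a first-order Markov abstraction with $K=1$, on which
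$$\mathbb E(\hat J-J)^2\ge 2^{-9}(1-\alpha)^2(T-s)^2\min\{1,L^s/n\}.$$
The same lower bound holds for $\mathcal R_n$ whenever $T<K^c$.

*Proof.* See Appendix B.4.

Per-decision importance sampling has mean squared error at most $(\sum_{t<T}L^{(t+1)/2})^2/n=O_L(L^T/n)$. Taking $s=T-1$ shows that this order is optimal for $n\ge L^T$.

## 4 Off-Policy Evaluation with Homogeneous Abstractions

Homogeneity changes the answer once the horizon is long compared with the number of contexts.

**Theorem 4.1.** Fix $K,c\ge1$ and $L>1$, and let $D=D(K,c)$. There are constants $a,A>0$, depending only on $K,c,L$, such that for all $T\ge16mD$ and $n\ge1$,
$$a\,T^2\min\Big\{1,\frac{T^D}{n}\Big\}\le\mathcal R_n\le A\,T^2\min\Big\{1,\frac{T^D}{n}\Big\}.$$
The upper bound uses homogeneity only under $\pi_e$. The lower bound holds for finite MDPs with two actions, reward 1 until termination, and state ratio at most 3.

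*Proof.* See Appendix B.6.

Thus root mean squared error $\varepsilon T$ takes $\Theta(T^D/\varepsilon^2)$ episodes for every $\varepsilon<\sqrt a$. The next two subsections give the ingredients.

### 4.1 Estimation: Damping the Weights

Define $W_t=\rho_{0:t}/L^{t+1}$. These weights retain every ratio, lie in $[0,1]$, and are nonincreasing in $t$. Fit an ARP on contexts by
$$\hat P(x,y)=\frac{\sum_{i,t}W_t^i\,\mathbf 1\{X^i_t=x,X^i_{t+1}=y\}}{\sum_{i,t}W_t^i\,\mathbf 1\{X_t^i=x\}},\qquad \hat r(x)=\frac{\sum_{i,t}W_t^i\,\mathbf 1\{X^i_t=x\}R_t^i}{\sum_{i,t}W_t^i\,\mathbf 1\{X_t^i=x\}}.$$
Here $i$ indexes episodes and $t<T$. If a denominator is zero, let that context terminate with reward zero. With $\hat\eta$ the empirical law of $X_0$, return
$$\hat J=\sum_{t<T}\hat\eta\,\hat P^{\,t}\,\hat r.$$

Write
$$d_t(x)=\sum_{s<t}\Pr(X_s=x;\pi_e),\qquad \mu(x)=\sum_{t<T}\alpha^{t+1}\Pr(X_t=x;\pi_e).$$

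**Lemma 4.2.** Under Assumption 2.1 and homogeneity of order $c$ under $\pi_e$,
$$\mathbb E(\hat J-J)^2\le\frac{1100\,K\,T^2\,\Gamma}{(1-\alpha)\,n},\qquad\text{where }\Gamma=\sum_{x\ne z_\infty:\ \mu(x)>0}\frac{d_T(x)}{\mu(x)}.$$

*Proof.* See Appendix B.2.

The coefficient $\Gamma$ compares late and early visits under the same policy $\pi_e$. It does not involve the state distribution of $\pi_b$. The next lemma bounds it, however small the transition probabilities are.

**Lemma 4.3.** Suppose homogeneity of order $c$ holds under $\pi_e$, and $T\ge m$. For every nonterminal context $z$:

(a) $d_T(z)\le 2^{m+1}e^{m^6+1}\,T^{D}\,d_m(z)$.

(b) If a set of $N$ contexts meets every cycle of the context graph, then $d_T(z)\le\big(e(1+T/N)\big)^N d_m(z)$.

*Proof.* See Appendix B.3.

Part (a) gives the exact exponent. Its difficulty is that the cycles used by the process can overlap and can be left on many different time scales. We bound the derivative of the log-occupancy with respect to the log-horizon by $D$ plus an error whose integral over all scales is bounded. Part (b) has much better constants.

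### 4.2 The Matching Lower Bound

**Theorem 4.4.** Suppose the context graph has a chain of $k$ cycles with span $\ell$, and $T\ge16\ell k$. Then
$$\mathcal R_n\ge\frac{(1-\alpha)^2T^2}{2^{23}(\ell k)^4}\min\Big\{1,\ \frac1n\Big(\frac{(L-1)T}{4\ell k}\Big)^{k}\Big\}.$$
The hard MDPs are finite and have two actions, reward 1 until termination, and state ratio at most 3.

*Proof.* See Appendix B.4.

In these MDPs, $\pi_b$ visits every state at least a third as often as $\pi_e$ does. The data cannot reveal which of the late visits resemble those of $\pi_e$.

## 5 The Value of the Exponent

A *necklace* is a word of length $c$ up to rotation. The number of necklaces over $K$ letters is
$$N(K,c)=\frac1c\sum_{j=1}^cK^{\gcd(j,c)},$$
which lies between $K^c/c$ and $3K^c/c$ for $K\ge2$.

**Lemma 5.1.** For all $K,c$, we have $D(K,c)\le N(K,c)$. If $c=1$ or $K\ge4$, equality holds and is attained by a chain of span $c$. If $K\in\{2,3\}$, then $D(K,c)\ge K^{c-3}/(4c)$.

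*Proof.* See Appendix B.5.

**Corollary 5.2.** Let $c=1$ or $K\ge4$, let $N=N(K,c)$, and let $T\ge16cN$. Then
$$\frac{(1-\alpha)^2T^2}{2^{23}(cN)^4}\min\Big\{1,\frac1n\Big(\frac{(L-1)T}{4cN}\Big)^N\Big\}\le\mathcal R_n\le\frac{1100\,KmL^m\,T^2}{(1-\alpha)\,n}\Big(\frac{3T}{N}\Big)^N.$$

*Proof.* See Appendix B.6.

The table gives the exponent $D$ for some of the configurations used in the experiments of [1].

| | $c=1$ | $c=2$ | $c=3$ | $c=4$ |
|---|---|---|---|---|
| $K=4$ | 4 | 10 | 24 | 70 |
| $K=8$ | 8 | 36 | 176 | 1044 |
| $K=16$ | 16 | 136 | 1376 | 16456 |

## 6 Related Work

Exponential variance bounds for OPE without Markov structure are given by Jiang and Li [2] and Kallus and Uehara [3]. Polynomial bounds for tabular MDPs [4, 5] use state coverage and a transition kernel shared by all policies. Definition 2.2 provides no shared abstract kernel. Hu and Wager [6] obtain minimax rates with weights restricted to recent actions, under a mixing assumption on the hidden state.

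The closest lower bound is due to Jia et al. [7], who build on Foster et al. [8]. They show that OPE from trajectories can take exponentially many episodes despite value realizability and polynomial concentrability. We borrow from these works the device of hiding latent states behind many random labels. Resets that erase the target's information also drive the recent exponential bounds for partially observed problems [9, 10]. Theorem 3.2 is a simple bound of this kind. Those constructions use states that are layered by time. Theorem 4.1 treats a fixed homogeneous abstraction, where the cost is polynomial and the question is its degree.

The closest precedent for Lemma 4.3 is by Li, Wang and Yang [11]. They show that doubling a horizon of at least $m$ multiplies the occupancies of an $m$-state chain by at most $m^{O(m)}$. Iterating gives an exponent $O(m\log m)$, whereas Lemma 4.3 gives the optimal exponent $D$. Chains of cycles also govern the polynomial growth of unweighted path counts, by Ufnarovskii's criterion [12].

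The damped weights are the acceptance probabilities of a rejection sampler; see [13] for rejection sampling of episodes and [14] for damped products of ratios. Appendix B.2 proves a form of Hellinger subadditivity [15]. The orderings in Appendix B.5 are Gray codes for necklaces [16] and for strings without long runs [17]. They are tools here, and we claim no priority for them.

## 7 Discussion and Conclusion

An abstraction that is Markov under the two policies of interest does not justify discarding early importance ratios. With time-homogeneity, it does justify discounting late transitions. The resulting estimator has sample complexity polynomial in the horizon, and no estimator achieves a smaller degree. That degree grows like $K^c/c$.

The results have three limitations. First, they are worst-case statements and do not dispute the empirical performance of STAR. The hard MDPs have a number of states that grows with $n$ and $T$. Second, the upper bound assumes exact homogeneity, and its constants do not match those of the lower bound. Third, for $K\in\{2,3\}$ and $c\ge2$, we identify the exponent as $D(K,c)$ but evaluate it only within a constant factor.

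## A Preliminaries

**Walk Sums.** Let $P$ be a substochastic matrix on a set $V$ of size $m$, and let $\lambda\in(0,1)$. A walk $\omega$ with $|\omega|$ edges has weight $\lambda^{|\omega|}\prod_tP(\omega_t,\omega_{t+1})$.

Let $g(x,y)$ be the total weight of walks from $x$ to $y$. Let $h(x,y)$ be the total weight of those that visit $y$ only at their end, so that $h(x,x)=1$ and $h\le1$. Splitting a walk at its first visit to $y$ gives $g(x,y)=h(x,y)g(y,y)$ and
$$h(x,y)g(y,z)\le g(x,z),\qquad h(x,y)h(y,z)\le h(x,z).\tag{1}$$
Also $\sum_yg(x,y)\le1/(1-\lambda)$.

**Loop Erasure.** Let $g_U$ count only walks inside $U\subseteq V$. Splitting a walk at successive last visits (see [18, Chapter 9]) gives
$$g(y_0,z)=\sum_{y_0,\dots,y_j=z}\lambda^j\prod_{i=1}^jP(y_{i-1},y_i)\prod_{i=0}^jg_{V\setminus\{y_0,\dots,y_{i-1}\}}(y_i,y_i),\tag{2}$$
where the sum is over simple paths.

Let $\det_U$ be the principal minor of $I-\lambda P$ on $U$, with $\det_\emptyset=1$. By Cramer's rule,
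$$g_U(y,y)=\frac{\det_{U\setminus\{y\}}}{\det_U}\in\Big[1,\frac1{1-\lambda}\Big].\tag{3}$$

**Decycling Sets** [19, 20]. For all $K$ and $c$, there is a set of $N(K,c)$ words of length $c$ that meets every cycle of the de Bruijn graph.

**Two-Point Bound.** For two data laws $\mathbb P_\pm$ with targets $J_\pm$, every estimator satisfies
$$\max_\pm\mathbb E_\pm(\hat J-J_\pm)^2\ge\tfrac14(J_+-J_-)^2\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).\tag{4}$$
To see this, integrate $(\hat J-J_+)^2+(\hat J-J_-)^2\ge(J_+-J_-)^2/2$ against $\min(\mathbb P_+,\mathbb P_-)$.

## B Proofs of Theoretical Results

### B.1 Clipping Is Inconsistent

*Proof of Proposition 3.1.* The states are pairs $(t,F)$ with $0\le t<T$ and $F\in\{0,1\}$. The actions are $0$ and $1$. Let $F_0=1$ and $F_{t+1}=F_tA_t$. The only nonzero reward is $R_{T-1}=F_{T-1}$, after which the episode terminates.

The policy $\pi_e$ always plays 1, so $J=1$. The policy $\pi_b$ plays 1 with probability $\alpha$, so the support assumption of [1] also holds.

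Let $\phi(t,F)=t$ for $t\le T-2$. Give the two final states their own abstract states, *win* and *lose*. The abstract trajectory is deterministic except for the transition out of $T-2$, and the reward is a function of the abstract state. Hence $\phi$ is homogeneous of order one.

Almost surely, STAR eventually estimates the reward of *win* and all deterministic transitions exactly, and all other estimated rewards are zero. Its output is then its estimate of the transition probability from $T-2$ to *win*. By the strong law of large numbers, this converges to
$$\frac{\mathbb E[\rho_{T-1-w:T-2}F_{T-1};\pi_b]}{\mathbb E[\rho_{T-1-w:T-2};\pi_b]}=L^w\alpha^{T-1}.\qquad\square$$

### B.2 Error of the Damped Estimator

*Proof of Lemma 4.2.* Write $P=P^{\pi_e}$ and $r=r^{\pi_e}$, and let $\eta$ be the law of $X_0$. For any bounded function $F$ of the episode up to $S_{t+1}$,
$$\mathbb E[W_tF;\pi_b]=\alpha^{t+1}\,\mathbb E[F;\pi_e].\tag{5}$$

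**Denominators.** Fix a nonterminal $x$ with $\mu=\mu(x)>0$. Let $U=\sum_tW_t\mathbf 1\{X_t=x\}$, and let $\bar U$ be its average over the episodes. By (5), $\mathbb EU=\mu$. Since $W_s\le1$,
$$\mathbb EU^2\le2\sum_{s\le t}\mathbb E\big[W_t\mathbf 1\{X_s=x\}\big]\le\frac{2\mu}{1-\alpha}.$$
Chebyshev's inequality gives $\Pr(\bar U<\mu/2)\le8/((1-\alpha)n\mu)$.

**Transitions.** Fix $y$, and set
$$\xi_t=\mathbf 1\{X_t=x\}\big(\mathbf 1\{X_{t+1}=y\}-P(x,y)\big),\qquad \xi=\sum_tW_t\xi_t.$$
When $\bar U>0$, we have $\hat P(x,y)-P(x,y)=\bar\xi/\bar U$. Under $\pi_e$, the $\xi_t$ are martingale differences with respect to the abstract history. So $\mathbb E\xi=0$ by (5).

Write $\xi=\int_0^1\sum_t\mathbf 1\{v\le W_t\}\xi_t\,dv$. Jensen's inequality and the monotonicity of $W_t$ give
$$\xi^2\le\sum_{s,t}W_{\max(s,t)}\,\xi_s\xi_t.$$
By (5), the terms with $s\neq t$ have mean zero. Hence $\mathbb E\xi^2\le\mu P(x,y)(1-P(x,y))$.

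Let $\Delta(x)=\sum_y\big(\sqrt{\hat P(x,y)}-\sqrt{P(x,y)}\big)^2\le2$. On the event $\bar U\ge\mu/2$, the row $\hat P(x,\cdot)$ almost surely vanishes wherever $P(x,\cdot)$ does. On that event,
$$\Delta(x)\le\sum_{y:P(x,y)>0}\frac{(\hat P(x,y)-P(x,y))^2}{P(x,y)}.$$
The row has at most $K+1$ nonzero entries. Therefore
$$\mathbb E\Delta(x)\le\frac{4K}{n\mu}+\frac{16}{(1-\alpha)n\mu}\le\frac{20K}{(1-\alpha)n\mu}.$$

Similarly, $\Delta_0=\sum_x(\sqrt{\hat\eta(x)}-\sqrt{\eta(x)})^2$ has mean at most $K/n$. Put $\Sigma=\Delta_0+\sum_xd_T(x)\Delta(x)$. Since $\Gamma\ge1$,
$$\mathbb E\Sigma\le\frac{21K\Gamma}{(1-\alpha)n}.\tag{6}$$

**Rewards.** The variable $\sum_tW_t\mathbf 1\{X_t=x\}(R_t-r(x))$ has mean zero and absolute value at most $U$. Splitting on the same event gives
$$\mathbb E(\hat r(x)-r(x))^2\le\frac{16}{(1-\alpha)n\mu(x)}.\tag{7}$$

**From rows to trajectories.** Fix the data, and draw $X_0,\dots,X_T$ from the true chain $(\eta,P)$. Define
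$$Y_0=\sqrt{\frac{\hat\eta(X_0)}{\eta(X_0)}}-1,\qquad Y_{t+1}=\sqrt{\frac{\hat P(X_t,X_{t+1})}{P(X_t,X_{t+1})}}-1.$$
Given the past, $Y_{t+1}$ has mean $-\Delta(X_t)/2$ and second moment at most $\Delta(X_t)$, where $\Delta(z_\infty)=0$. The same holds for $Y_0$ with $\Delta_0$. Thus
$$\mathbb E\sum_tY_t^2\le\Sigma,\qquad \mathbb E\Big|\sum_tY_t\Big|\le\sqrt\Sigma+\frac\Sigma2.$$

We also have
$$\Big(1-\prod_t(1+Y_t)\Big)^+\le\Big|\sum_tY_t\Big|+4\sum_tY_t^2.$$
This is immediate if some $Y_t<-1/2$. Otherwise it follows from $\log(1+y)\ge y-y^2$.

The total variation distance between the true and fitted trajectory laws is therefore
$$\mathbb E\Big(1-\prod_t(1+Y_t)^2\Big)^+\le\min\{1,\,2\sqrt\Sigma+9\Sigma\}\le5\sqrt\Sigma.$$
It follows that $|\hat J-J|\le5T\sqrt\Sigma+\sum_xd_T(x)|\hat r(x)-r(x)|$. Since $\sum_xd_T(x)\le T$,
$$(\hat J-J)^2\le50T^2\Sigma+2T\sum_xd_T(x)(\hat r(x)-r(x))^2.$$
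Take expectations and apply (6) and (7). $\square$

### B.3 Growth of Occupancies

The *trace* of a walk is the graph formed by its vertices and edges. Call a strongly connected component of the trace *cyclic* if it contains a cycle.

**Property B.1.** The trace of a walk from a one-letter context has at most $D$ cyclic components. Every edge of the trace that lies within a component belongs to a closed subwalk.

*Proof.* A walk cannot leave a component and return to it. So the components are visited in consecutive time intervals, and the only edges between them are single edges from each to the next.

In the $j$-th cyclic component, let $x_j$ be the last vertex visited, and choose a cycle $C_j$ through $x_j$. Take shortest paths in the trace from the start to $C_1$, and from each $x_j$ to $C_{j+1}$. The path from $x_j$ leaves its component at once. Hence these paths and cycles form a chain, which proves the first claim.

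If a step belongs to no closed subwalk, the vertices visited before it and after it form disjoint sets. No edge leads from the second set to the first, so the step joins different components. $\square$

*Proof of Lemma 4.3.* Let $P$ be $P^{\pi_e}$ restricted to nonterminal contexts, with zero rows at contexts that cannot be reached before time $T$. Fix a one-letter context $x_0$ from which $z$ is reachable. It suffices to compare $\sum_{t<T}P^t(x_0,z)$ with
$$\sigma=\sum_{t<m}P^t(x_0,z),$$
and then average over $x_0\sim\eta$. The sum of $\prod_iP(y_{i-1},y_i)$ over simple paths from $x_0$ to $z$ is at most $\sigma$.

**Part (b).** Let $F$ be the given set of $N$ contexts. The matrix $P$ is nilpotent on $V\setminus F$, so $\det_{V\setminus F}=1$. By (3), $\det_V\ge(1-\lambda)^N$, and every $\det_U$ is at most 1.

The last product in (2) telescopes to $\det_{V\setminus\{y_0,\dots,y_j\}}/\det_V$. Hence $g(x_0,z)\le(1-\lambda)^{-N}\sigma$. With $\lambda=T/(T+N)$,
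$$\sum_{t<T}P^t(x_0,z)\le\lambda^{-T}g(x_0,z)\le e^N(1+T/N)^N\sigma.$$

**Part (a).** The case $T=1$ is trivial, so let $T\ge2$. Draw a walk $\omega$ from $x_0$ to $z$ with probability proportional to its weight. Then
$$\lambda\,\partial_\lambda\log g(x_0,z)=\mathbb E|\omega|.$$
Define $H(a,b)=h(a,b)h(b,a)\in[0,1]$. This function is symmetric, and (1) gives $H(a,b)H(b,b')\le H(a,b')$. Write $a\leftrightarrow b$ if $a$ and $b$ lie in the same component of the trace of $\omega$.

*Step 1: the mean length.* Split $\omega$ at its second visit to $a$. This shows that the mean number of visits to $a$ after the first is $\Pr(a\text{ is visited at least twice})\,g(a,a)$.

A vertex visited twice lies in a cyclic component. For any such component $E$ and any $b\in E$,
$$\sum_{a\in E}H(a,b)g(a,a)\le\sum_{a\in E}h(b,a)g(a,a)=\sum_{a\in E}g(b,a)\le\frac1{1-\lambda}.$$
By Property B.1 there are at most $D$ such components. Since $H(b,b)=1$,
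$$\mathbb E|\omega|\le m+\frac D{1-\lambda}+\sum_{a\ne b}\Pr(a\leftrightarrow b)\,g(a,a)\big(1-H(a,b)\big).\tag{8}$$

*Step 2: the probability of sharing a component.* Call $u$ and $v$ *linked* if a closed subwalk of $\omega$ contains both. The probability that $\omega$ visits $y,u,v,y$ at nondecreasing times is
$$\frac{h(x_0,y)\,h(y,u)\,h(u,v)\,h(v,y)\,g(y,z)}{g(x_0,z)}.$$
By (1), this is at most $h(u,v)h(v,y)h(y,u)\le H(u,v)$. Summing over $y$ and both orders of $u,v$ gives $\Pr(u,v\text{ linked})\le2mH(u,v)$.

If $a\leftrightarrow b$, Property B.1 gives a sequence of fewer than $m$ linked pairs leading from $a$ to $b$. The product of their $H$-values is at most $H(a,b)$. So one of these pairs has $H(u,v)\le H(a,b)^{1/m}$. A union bound over unordered pairs yields
$$\Pr(a\leftrightarrow b)\le m^3H(a,b)^{1/m}.\tag{9}$$

*Step 3: the error is a derivative.* Let $a\ne b$. Either $H(a,b)=0$ for all $\lambda$, and the pair contributes nothing to (8), or $H(a,b)>0$ for all $\lambda$. Assume the latter.

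Let $g_0$ be the total weight of walks from $a$ to $a$ that avoid $b$. Splitting at the first visit to $b$ gives $g(a,a)=g_0+H(a,b)g(a,a)$.

Now draw a walk from those counted by $h(a,b)$, with probability proportional to its weight. Its mean number of visits to $a$ is $g_0$, and its length is at least that number of visits. Thus $\lambda\,\partial_\lambda\log h(a,b)\ge g_0$. Since $h(b,a)$ is nondecreasing in $\lambda$,
$$g(a,a)\big(1-H(a,b)\big)=g_0\le\lambda\,\partial_\lambda\log H(a,b).\tag{10}$$

*Step 4: integration.* Combining (8), (9) and (10),
$$\partial_\lambda\log g(x_0,z)\le\frac m\lambda+\frac{D}{\lambda(1-\lambda)}+m^4\sum_{a\ne b}\partial_\lambda\big(H(a,b)^{1/m}\big).$$
Integrate from $\lambda=1/2$ to $\lambda=1-1/T$. Since $0\le H\le1$, the function $g(x_0,z)$ grows by a factor of at most $2^mT^De^{m^6}$.

At $\lambda=1/2$, equations (2) and (3) give $g(x_0,z)\le2\sigma$. At $\lambda=1-1/T$, we have $\sum_{t<T}P^t(x_0,z)\le e\,g(x_0,z)$. This proves (a). $\square$

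### B.4 Lower Bounds

**Construction.** Take a stochastic matrix $Q$ on a finite set $\mathcal X$, a start $x_0$, a marked element $x_*$, and numbers $p,\kappa\in(0,1/4]$. Let $B=4n^2(T+1)^2$.

States are pairs $(x,u)$ with $x\in\mathcal X$ and a *label* $u\in\{1,\dots,2B\}$. The actions are 0 and 1. The policy $\pi_e$ always plays 1, and $\pi_b$ plays 1 with probability $\alpha$. Every nonterminal state gives reward 1.

An MDP is indexed by $\theta\in\{\pm1\}$ and a function $f$ that gives the sign $+1$ to $B$ labels and $-1$ to the others. It starts at $(x_0,u)$ with $u$ uniform on $f^{-1}(\theta)$. From $(x,u)$ under action $a$:

- The episode terminates with probability $p\big(1+\kappa f(u)(a-\alpha)\big)\mathbf 1\{x=x_*\}$.
- Otherwise $x'$ is drawn from $Q(x,\cdot)$. Independently, $u'$ is uniform on $f^{-1}(f(u))$ if $a=1$, and uniform on all labels if $a=0$.

Let $(Y_t)$ be the $Q$-chain from $x_0$ without termination. Let $\tau$ be its hitting time of $x_*$, and let $v_t$ be its number of visits to $x_*$ before time $t$. Put $\delta=\kappa(1-\alpha)$.

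**Property B.2.**

(i) Under either policy, the first coordinate is the $Q$-chain with a constant termination probability at $x_*$. This probability is $p$ under $\pi_b$ and $p(1+\theta\delta)$ under $\pi_e$. In particular, the target is
$$J_\theta=\sum_{t<T}\mathbb E(1-p-\theta p\delta)^{v_t}.$$

(ii) If $v_T\le v$ surely, the state ratio is at most $2e^{3p\kappa v}$.

(iii) If $64\,np\kappa^2\alpha\,\mathbb E\alpha^\tau\le1$, every estimator has mean squared error at least $(J_--J_+)^2/8$ on one of these MDPs.

*Proof.* (i) Under $\pi_b$, the factor $a-\alpha$ has mean zero in every state. Under $\pi_e$, the sign of the label is always $\theta$.

(ii) Generate $(Y_t)$ independently of the actions and labels, and apply termination afterwards. Only labels with $f(u)=\theta$ occur under $\pi_e$. For these,
$$\Pr(S_t=(x,u);\pi_e)\le\frac1B\,\mathbb E\big[(1-p+p\kappa)^{v_t}\mathbf 1\{Y_t=x\}\big].$$
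Under $\pi_b$, before termination is applied, such a label has probability at least $1/(2B)$. Therefore
$$\Pr(S_t=(x,u);\pi_b)\ge\frac1{2B}\,\mathbb E\big[(1-p-p\kappa)^{v_t}\mathbf 1\{Y_t=x\}\big].$$
Since $1-p-p\kappa\ge11/16$, the ratio of the two bases is at most $1+3p\kappa$.

(iii) First delete the labels from the data. The remaining law depends only on $\theta$. We bound its Kullback–Leibler divergence by the chain rule.

Once action 0 has been played, the sign has been redrawn. The conditional law of every later step is then the same for both values of $\theta$. A step with no earlier 0 has sign $\theta$, and contributes only if it is taken at $x_*$.

For Bernoulli laws, $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. Here $q'(1-q')\ge p/2$. So such a step contributes at most
$$8p\kappa^2\,\mathbb E(A_t-\alpha)^2=8p\kappa^2\alpha(1-\alpha).$$
Step $t$ is of this kind with probability at most $\alpha^t\Pr(\tau\le t)$. These probabilities sum to at most $\mathbb E\alpha^\tau/(1-\alpha)$. The divergence for $n$ episodes is therefore at most $8np\kappa^2\alpha\,\mathbb E\alpha^\tau\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

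Now restore the labels, with $f$ chosen uniformly at random. Continue generating labels after termination, so that there are exactly $M=n(T+1)$ of them. Condition on the label-free data and on all the signs, which together are independent of $f$.

The conditional law of the label vector is invariant under permutations of $\{1,\dots,2B\}$. It has a repeated entry with probability at most $M^2/(2B)=1/8$. It is thus within total variation distance $1/8$ of the uniform law on vectors with distinct entries.

The two mixtures over $f$ are therefore at distance at most $1/4+1/8+1/8=1/2$. Since $J_\theta$ does not depend on $f$, inequality (4) proves the claim. $\square$

*Proof of Theorem 3.2.* Let $\mathcal X=\{0,\dots,T\}$ and $x_0=0$, and let $Q$ move $t$ to $\min(t+1,T)$. Set
$$x_*=s-1,\qquad p=\tfrac14,\qquad \kappa^2=\tfrac1{16}\min\{1,L^s/n\}.$$
Then $\tau=s-1$, so the condition in (iii) holds. The state ratio is at most $2e^{3/16}<3$. By (i), $J_--J_+=\delta(T-s)/2$, and (iii) gives the stated bound.

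Let $\phi$ be constant on nonterminal states. Before termination, the abstract past is determined. After termination, the abstract future is determined. So $\phi$ is first-order Markov.

If $T<K^c$, instead let $\phi(t,u)$ be the $t$-th letter of a de Bruijn sequence of order $c$. The contexts at times $0,\dots,T$ are then distinct, so $\phi$ is homogeneous of order $c$ by (i). $\square$

*Proof of Theorem 4.4.* Let $\mathcal X$ be the vertex set of the chain, and let $x_*=x_k$. Set
$$p=\frac{4\ell k}{T}\le\frac14,\qquad \kappa=\frac1{32\ell k}\min\Big\{1,\frac1n\Big(\frac{L-1}{p}\Big)^k\Big\}^{1/2}.$$
The matrix $Q$ moves deterministically along the paths and cycles, except that at $x_j$ with $1\le j<k$ it leaves $C_j$ with probability $p$.

Let $\phi(x,u)$ be the last letter of $x$. The context $X_t$ then equals the first coordinate of the state. So $\phi$ is homogeneous of order $c$ by (i). By (ii) with $v=T$, the state ratio is at most $2e^{3/8}<3$.

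**Information.** Let $G_j$ be the number of visits of $(Y_t)$ to $x_j$, for $1\le j<k$. These are independent geometric variables with mean $1/p$, and
$$\sum_{j<k}G_j\le\tau,\qquad \tau+1\le\ell\Big(1+\sum_{j<k}G_j\Big).$$
We have $\mathbb E\alpha^{G_j}=\alpha p/(1-\alpha+\alpha p)\le p/(L-1)$, and also $p\alpha\le p/(L-1)$. Hence
$$64\,np\kappa^2\alpha\,\mathbb E\alpha^\tau\le64\,n\kappa^2\Big(\frac p{L-1}\Big)^k\le1,$$
and (iii) applies.

**Separation.** Since $\mathbb E(\tau+1)\le\ell k/p=T/4$, the event $\tau+1\le T/2$ has probability at least $1/2$. On this event, $v_t$ takes every value $j\le j_0=\lfloor1/p\rfloor$ at some time $t\le T/2+\ell/p<T$. For $1\le j\le j_0$,
$$(1-p+p\delta)^j-(1-p-p\delta)^j\ge2jp\delta(1-p)^{j-1}\ge\frac{2jp\delta}e.$$
All other terms in $J_--J_+$ are nonnegative. Using $j_0\ge3/(4p)$ and $j_0+1\ge1/p$,
$$J_--J_+\ge\frac{p\delta\,j_0(j_0+1)}{2e}\ge\frac{\delta}{8p}=\frac{(1-\alpha)\kappa T}{32\ell k}.$$
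Substituting into (iii) proves the theorem. $\square$

### B.5 Long Chains in the de Bruijn Graph

*Proof of Lemma 5.1.* A decycling set of size $N(K,c)$ meets each cycle of a chain, and these cycles are disjoint. So $D\le N(K,c)$.

The rotations of a word form a cycle of length at most $c$, and distinct necklaces give disjoint cycles. Call two necklaces *adjacent* if they have representatives $au$ and $bu$ that differ only in their first letters. Then $au\to ub$ is an edge from the first cycle to the second.

A path through $k$ distinct necklaces therefore gives a chain of $k$ cycles. Entering it through the prefixes of $x_1$ gives span $c$. For $c=1$, any ordering of the letters is such a path. Now let $c\ge2$.

**The case $K\ge4$.** We construct a path through all necklaces. A *line* is the set of $K$ necklaces obtained by letting one position of a word range over the whole alphabet. Its members are distinct, because their letter counts differ, and they are pairwise adjacent.

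Split the alphabet into $\mathcal Z_0$ of size 2 and $\mathcal Z_1$ of size $K-2$. Each word then has a *pattern* $b\in\{0,1\}^c$, and the words with pattern $b$ form the *box* $\prod_{j=0}^{c-1}\mathcal Z_{b_j}$. Call $b$ *periodic* if a nontrivial rotation fixes it. If $b$ is aperiodic, distinct words in its box give distinct necklaces.

With $\zeta=e^{2\pi\mathrm i/c}$, every periodic pattern satisfies $\sum_jb_j\zeta^j=0$. This sum is also used in [19]. Changing bit $j$ changes it by $\pm\zeta^j$, which has two consequences:

- Changing one bit of a periodic pattern makes it aperiodic.
- A pattern has at most one position where the change $1\to0$ makes it periodic, and at most one where $0\to1$ does.

For aperiodic $b$, let $i(b)$ be the position where $1\to0$ makes it periodic. If there is none, let $i(b)$ be any position holding a 1. We work with one representative of each rotation class.

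*Listing the boxes.* The *reflected order* on a product of ordered sets lists the faster coordinates alternately forwards and backwards, once for each value of the slowest coordinate. Consecutive words differ in one position. Tag each edge with the line obtained by freeing that position. The list has an edge in every direction, and it uses as a tag every line through the box in the fastest direction.

Call $01^{c-1}$ the *root*. For every other aperiodic $b$, list its box with $i(b)$ fastest and a position holding 0 slowest. The slowest coordinate has two values, so the list closes into a cycle.

List the root box as a path, in one of two ways. Write $i=i(01^{c-1})$.

- If $K\ge5$, make position 0 fastest and position $i$ second fastest. With the other positions fixed, position $i$ changes at least twice, and does so at both values of position 0. So all lines through the box in directions $0$ and $i$ are tags.
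- If $K=4$, let $\mathcal Z_1=\{y,y'\}$ in this order. Make position $i$ fastest and position 0 second fastest. All lines through the box in direction $i$ are tags. So are all those in direction 0 that have $y'$ at position $i$.

*Merging.* An aperiodic $b$ other than the root has at least two zeros. One of them, at position $j$ say, can be changed to 1 to give an aperiodic *parent*. Process the patterns in order of increasing number of zeros. Permute the letters within each position of the box of $b$, so that one of its edges in direction $j$ has the same tag as one of the parent's edges in that direction. This preserves the properties above.

Suppose the current path has an edge $uv$, and a disjoint cycle has an edge $u'v'$ with the same tag. Replace both edges by $uu'$ and $v'v$, and give these the same tag. The result is a path with the same ends, and no tag is lost. In this way all the cycles merge into the root path.

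*Inserting the rest.* A missing necklace that lies on a tag can be inserted into an edge with that tag. Again the ends are unchanged and no tag is lost.

The missing necklaces have periodic patterns. Suppose such a pattern has a 0 at position $j$. Changing it to 1 gives an aperiodic $b$ with $i(b)=j$, so the necklace lies on a tag.

Suppose instead that the pattern is $1^c$. For $K\ge5$, the necklace lies on a tag of the root in direction 0. For $K=4$, the same holds if it contains $y'$, after rotating $y'$ to position $i$. This leaves only $y^c$. It is adjacent to the first word of the root path, so we prepend it.

**The cases $K\in\{2,3\}$.** Use the letters $0,\dots,K-1$, and let $k$ be the least integer with $K^k\ge2c$. Put $l=c-k-2$. If $l<0$, the claimed bound is less than 1 and there is nothing to prove.

Otherwise consider the words $0^k1w1$, where $w$ has length $l$ and no factor $0^k$. Each has exactly one cyclic occurrence of $0^k$, so they give distinct necklaces. Since $K^k<2cK$, a union bound shows that their number is at least
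$$K^l(1-cK^{-k})\ge\frac{K^l}2\ge\frac{K^{c-3}}{4c}.$$

It remains to list the words $w$ so that consecutive ones differ in one position. We define lists $F_l$ recursively. The list $F_0$ holds the empty word, and a bar denotes reversal of a list. The list $F_l$ consists of blocks $j=0,\dots,\min(k,l)-1$, followed by $0^l$ if $l<k$.

- For $K=2$, block $j$ is $0^j1\bar F_{l-j-1}$. If block $j+1$ exists, then block $j$ ends with $0^j11v$ and block $j+1$ begins with $0^j01v$, where $v$ is the last word of $F_{l-j-2}$.
- For $K=3$, block $j$ is $0^j1F_{l-j-1}$ followed by $0^j2\bar F_{l-j-1}$. It ends with $0^j21^{l-j-1}$, and block $j+1$ begins with $0^j01^{l-j-1}$.

If $l<k$, the last block ends with a word that differs from $0^l$ only in its last letter. So consecutive words always differ in one position. $\square$

### B.6 The Minimax Rate

*Proof of Theorem 4.1 and Corollary 5.2.* In both statements $T\ge m$, so $d_m(x)\le L^m\mu(x)$ for every nonterminal $x$.

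Lemma 4.3(a) gives $\Gamma\le mL^m2^{m+1}e^{m^6+1}T^D$. Lemma 4.2, together with $\hat J,J\in[0,T]$, then gives the upper bound of Theorem 4.1. The lower bound is Theorem 4.4 with $k=D$ and $\ell=m$.

For the corollary, apply Lemma 4.3(b) to a decycling set of size $N$. Since $T\ge16N$, we have $e(1+T/N)\le3T/N$, and so $\Gamma\le mL^m(3T/N)^N$. Lemma 4.2 gives the upper bound. By Lemma 5.1, Theorem 4.4 applies with $k=N$ and $\ell=c$, which gives the lower bound. $\square$
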